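# Large $N$ charge distribution of a random matrix quantum impurity, from the bimodal to the bound state regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a spinless level at the Fermi energy and at zero temperature. It has hybridization $V$ to a bath of $N$ orbitals, drawn from a Gaussian ensemble of half-bandwidth $2\sqrt N\sigma$ and arbitrary Dyson index $\beta>0$. For $\beta=1$, Debertolis and Florens described its charge $n_d$ by a two-level surmise, and by a saddle point near $n_d=1/2$ that requires $V\propto\sqrt N\sigma$ and $V<\sqrt{2N}\sigma$. We prove large $N$ limit theorems that lift these restrictions. For $n$ bounded away from $1/2$ and $1\ll V^2/(\sigma^2n)\ll N$, we show that $\ln\mathbb P(n_d\le n)\sim-\beta(V/\sigma)^2\Phi(n)$, with an explicit function $\Phi$ on $(0,1/2)$. No choice of parameters makes the surmise exact. For $V\ll\sigma$ we prove the $(-3/2)$ power law, in integrated form and with its amplitude. For $V\propto\sigma$ we identify the limiting law. For every $V\gg\sigma$ we prove Gaussian fluctuations, with a closed-form width that is analytic across the bound state threshold. For $V\propto\sqrt N\sigma$ we also obtain the rate function as a finite-dimensional variational problem.

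## I. Introduction

A small quantum dot coupled to a chaotic reservoir is among the simplest disordered impurity systems. Its ground state charge $n_d$ varies from sample to sample, and it depends on the energies and wave functions of all occupied states. The statistics of $n_d$ is therefore a nontrivial problem even without interactions.

Debertolis and Florens [1] studied this problem for a bath in the Gaussian Orthogonal Ensemble (GOE). They derived the joint law of the energies and impurity amplitudes, and used a saddle point to extract the width of the Gaussian peak at $n_d=1/2$. That calculation needs $V$ of the order of the bandwidth, and it stops at $V=\sqrt{2N}\sigma$, where bound states leave the band. At weak coupling their simulations show a bimodal distribution. They fitted it with the solution for a single bath level,

$$
P_{\rm surm}(n)=\frac{V}{\sqrt{8\pi}\,\sigma}\,[n(1-n)]^{-3/2}\exp\left[-\frac{2V^2}{\sigma^2}\frac{(n-\frac12)^2}{n(1-n)}\right],\tag{1}
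$$

treating $V/\sigma$ as adjustable.

Related joint laws are known for static defects [2,3] and resonant levels [4], and doorway states have been treated exactly for other observables [5]. On the mathematical side, Erdős and Schröder [6] determined the fluctuations of entries of discontinuous functions of a Wigner matrix, with no weakly or strongly coupled site. Large deviations of spectral measures on the scale of the band are due to Gamboa, Nagel and Rouault [7], and were extended to spiked matrices by Noiry and Rouault [8]. The microscopic limit of the weighted bath resolvent was constructed by Najnudel and Virág [9].

In this work we determine the large $N$ behavior of the charge in the bimodal, crossover, diluted and bound state regimes. The central result is the exact exponent that replaces the one in Eq. (1) in the wide band limit. It rests on a change of measure in the joint law of Ref. [1], and on a sample-by-sample inequality that compares different hybridizations.

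## II. Summary of results

The model is defined in Sec. III. Throughout, $\beta>0$ is fixed, the impurity energy and the temperature vanish, and $N\to\infty$. We use the two couplings

$$
g=\frac{V^2}{\sigma^2},\qquad v=\frac{V}{\sqrt N\sigma}=\sqrt{g/N}.\tag{2}
$$

Both $g>0$ and a threshold $n\in(0,\frac12)$ may depend on $N$. The symbol $\sim$ means that the ratio tends to one. The variables $n_d$ and $1-n_d$ have the same law, so only one tail needs to be described.

After the deterministic estimates of Sec. IV, we treat $V\lesssim\sigma$ in Sec. V. Let $w_j$ be independent Gamma variables of mean one and shape $\beta/2$, and put

$$
\kappa_\beta=\mathbb E\sqrt{w_1}=\sqrt{2/\beta}\;\Gamma\!\left(\tfrac{\beta+1}2\right)\Big/\,\Gamma\!\left(\tfrac\beta2\right).
$$

**Theorem 1 (crossover and bimodal regimes).**

(a) *If $g\to g_0\in(0,\infty)$, then $n_d$ converges in law to*

$$
n_\infty=\frac12+\frac1\pi\int_0^\infty\mathrm{Im}\,\frac{dy}{y+g_0F_\infty(y)},\qquad F_\infty(y)=\lim_{t\to\infty}\sum_{|x_j|\le t}\frac{w_j}{y+ix_j}.\tag{3}
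$$

*Here $\{x_j\}$ is a $\mathrm{Sine}_\beta$ process of density $1/\pi$, independent of the weights, and the limit is in probability.*

(b) *If $n\to n_0\in[0,\frac12)$ and $g/n\to0$, then*

$$
\mathbb P(n<n_d<1-n)\sim\frac{\kappa_\beta}{2\pi}\frac V\sigma\int_n^{1-n}\frac{dt}{[t(1-t)]^{3/2}}.\tag{4}
$$

The opposite limit $g/n\to\infty$ is solved in Sec. VI. For $c>-1$, let

$$
h(c)=\int_0^\infty\frac{dt}{t^2+2ct+1},\qquad h(\cos\theta)=\frac\theta{\sin\theta},\quad h(\cosh\theta)=\frac\theta{\sinh\theta}.\tag{5}
$$

For each $n\in(0,\frac12)$ there is a unique pair $c_+>0>c_->-1$ with

$$
\ln c_+-c_+h(c_+)=\ln|c_-|-c_-h(c_-),\qquad n\,c_+h(c_+)+(1-n)\,c_-h(c_-)=0.\tag{6}
$$

We define

$$
\Phi(n)=\frac1{2\pi^2}\left[\frac{h(c_+)^2}{1-n}+\frac{h(c_-)^2}{n}\right]-\frac12.\tag{7}
$$

**Theorem 2 (exact exponent).** *If $n\to n_0\in[0,\frac12)$, $g/n\to\infty$ and $g/(nN)\to0$, then*

$$
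\ln\mathbb P(n_d\le n)\sim-\beta\,\frac{V^2}{\sigma^2}\,\Phi(n).\tag{8}
$$

*The function $\Phi$ is positive and continuous, and*

$$
\Phi(n)\underset{n\to0}\sim\frac{\varphi_*}n,\qquad\Phi(n)\underset{n\to1/2}\sim\frac{2(n-\frac12)^2}{1-4/\pi^2}.\tag{9}
$$

*Here $\varphi_*=h(c_*)^2/2\pi^2\simeq0.1912$, where $c_*\simeq-0.2865$ is the root of $\ln|2c|=c\,h(c)$ in $(-1,0)$.*

The theorem allows $g$ to stay bounded or to vanish, so it also gives the essential singularity that cuts off the power law (4).

The surmise would make the ratio $n(1-n)\Phi(n)/(n-\frac12)^2$ constant. By Eq. (9), this ratio tends to about $0.765$ as $n\to0$ and to about $0.841$ as $n\to\frac12$. Thus Eq. (1) is not exact for any fitted coupling. Its numerical success can nevertheless be understood. For $\beta=1$, the replacement $\sigma\to\pi\sigma/2$ in Eq. (1) gives precisely the amplitude (4), and it sets the constant ratio to $8/\pi^2\simeq0.811$, between the two true limits.

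Sec. VII treats couplings up to and beyond the bandwidth.

**Theorem 3 (Gaussian regime).** *Assume only that $g\to\infty$. Then $\sqrt{\beta g}\,(n_d-\frac12)/s(v)$ converges in law to a standard Gaussian, where*

$$
s(v)^2=\frac{1-A(v)^2}{2(2-v^2)},\qquad A(v)=\frac1{\pi(v^2-1)}\left[\int_0^1\frac{v^4\,dt}{1+(v^2-1)t^2}+v^2-2\right].\tag{10}
$$

*The singularities at $v=1$ and $v=\sqrt2$ are removable, and $s$ is positive and analytic on $(0,\infty)$. The limits of $s^2$ at $v=0,\sqrt2,\infty$ are $\frac14-\frac1{\pi^2}$, $\frac2\pi-\frac12$ and $\frac18$.*

For $\beta=1$ and fixed $v<\sqrt2$, this confirms the width found in Ref. [1].

For the last statement, let $\mu_{\rm sc}$ be the semicircle law on $[-2,2]$, let $\Theta$ be the step function, and put $\mathcal F(\ell)=\int_2^\ell\sqrt{E^2-4}\,dE$.

**Theorem 4 (rate function at finite bandwidth).** *For fixed $v\in(0,\infty)$ and $n\in(0,\frac12)$, one has $N^{-1}\ln\mathbb P(n_d\le n)\to-\frac\beta2I_v(n)$, where*

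$$
I_v(n)=2-v^2+\ln v^2+\inf_{\ell_\pm\ge2}\left\{\mathcal F(\ell_+)+\mathcal F(\ell_-)+\sup_p\left[\int\ln p\,d\mu_{\rm sc}-p_0-p_2v^2-p_3n\right]\right\}.\tag{11}
$$

*The supremum is over $p(E)=p_0+p_1E+p_2E^2+p_3\Theta(-E)$ with $p_3\ge0$ and $p\ge0$ on $[-\ell_-,\ell_+]$.*

Up to normalization, the square bracket is the free energy of Ref. [1]. Equation (11) adds the positivity constraint and the cost of bound states.

## III. Impurity model and random matrix bath

The Hamiltonian of Ref. [1] is

$$
\hat H=\epsilon_d\,d^\dagger d+V(d^\dagger c_1+c_1^\dagger d)+\sum_{i,j=1}^NG_{ij}c_i^\dagger c_j.\tag{12}
$$

We diagonalize $G$ and measure energies in units of $\sigma/\sqrt N$. The nonzero entries of the one-body matrix $H(g,\epsilon)$ are then $H_{00}=\epsilon$, $H_{jj}=x_j$ and $H_{0j}=H_{j0}=\sqrt{g\omega_j}$. The levels and weights are independent, with

$$
P(x)\propto\prod_{i<j}|x_i-x_j|^\beta\,e^{-\frac\beta{4N}\sum_jx_j^2},\qquad\omega_j=\frac{w_j}{\bar w},\quad\bar w=\frac1N\sum_jw_j.\tag{13}
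$$

This is the GOE bath for $\beta=1$, and it defines the model for all $\beta$. The semicircle density is $\rho(x)=\pi^{-1}(1-x^2/4N^2)_+^{1/2}$. The Dirichlet weights have mean one, and

$$
\mathrm{Var}\sum_j\omega_jf_j\le\frac2\beta\sum_j|f_j|^2.\tag{14}
$$

Let $E_\alpha$ be the eigenvalues of $H$, and $z_\alpha$ the squared amplitudes on site $0$. The charge is $n_d(g,\epsilon)=\sum_{E_\alpha<0}z_\alpha$, and $n_d$ means $n_d(g,0)$. Constants $C,c>0$ do not depend on $N$ or $g$.

We use three known facts.

(I) *Tridiagonal model* [10]. Take a $k\times k$ Jacobi matrix with independent entries. Its diagonal entries are centered Gaussians of variance $2N/\beta$, and its off-diagonal entries are $\sqrt{N/\beta}\,\chi_{\beta i}$ for $i=k-1,\dots,1$. Its $k$ eigenvalues have the density displayed in Eq. (13). The squared first components of its eigenvectors are independent of them and are Dirichlet$(\beta/2)$.

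(II) *Bulk limit* [11]. The process $\{x_j\}$ converges in law to the simple, translation invariant $\mathrm{Sine}_\beta$ process of density $1/\pi$.

(III) *Local law* [12, Theorem 1.1, Remark 1.3, Corollary 1.6]. The function $\Delta(z)=\sum_j(x_j-z)^{-1}-\int\rho(x)(x-z)^{-1}dx$ satisfies $\|\Delta(x+iy)\|_p\le C\sqrt p/y$ for $p\ge1$, $|x|\le2N$ and $0<y\le cN$. Moreover, the event $\Omega=\{\max_j|x_j|\le3N\}$ has probability tending to one.

For $f$ of bounded variation and vanishing at infinity, put $[f]=\int\ln(2+|x|)\,|df(x)|$. Appendix A derives the following consequences.

**Lemma 1.** (a) *For $p\ge1$,*

$$
\Big\|\sum_jf(x_j)-\int f\rho\Big\|_p\le C\sqrt p\,[f].\tag{15}
$$

*The same holds for $N+1$ continuously distributed points that interlace with the $x_j$.*

(b) *Let $\chi_j\ge0$ depend only on the weights and the level differences. On $[-1,1]$, the mean density of $\sum_j\chi_j\delta_{x_j}$ is at most $C\,\mathbb E\sum_{|x_j|\le2}\chi_j$. For $\chi_j=1$, it converges there uniformly to $1/\pi$.*

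(c) *For $t>0$, one has $\mathbb E\#\{|x_j|\le t\}\le Ct$ and $\mathbb E\sum_{|x_j|>t}x_j^{-2}\le C/t$. For $1\le t<t'\le\infty$, one has $\mathbb E\big|\sum_{t<|x_j|\le t'}\omega_j/x_j\big|\le Ct^{-1/2}$.*

## IV. Exact relations for the impurity charge

Fix a sample, and define

$$
\tau(g)=\frac{n_d}{1-n_d},\qquad\Sigma=\sum_j\frac{\omega_j}{x_j},\qquad T_\pm=\sum_{\pm x_j>0}\frac{\omega_j}{x_j^2},\qquad T=T_++T_-.
$$

Almost surely $\Sigma$ and all the $x_j$ are nonzero.

**Lemma 2.** *The charge $n_d(g,\epsilon)$ is nonincreasing in $\epsilon$. At $\epsilon=0$,*

$$
|\ln\tau(g')-\ln\tau(g)|\le|\ln g'-\ln g|,\tag{16}
$$

$$
\tau(g)\le gT_-\ \text{ if }\Sigma<0,\qquad1/\tau(g)\le gT_+\ \text{ if }\Sigma>0.\tag{17}
$$

*Proof.* The ground state energy $\min_{0\le P\le1}\mathrm{Tr}\,PH$ is concave in $\epsilon$, and the charge is a supergradient. This gives the first claim.

At $\epsilon=0$ we have $\det H=-g\Sigma\prod_jx_j\ne0$, so no level crosses zero as $g$ varies. Also $dH/d\ln g=\frac12(\Pi H+H\Pi)$, where $\Pi$ projects on site $0$. Differentiating the spectral projector gives

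$$
\frac{dn_d}{d\ln g}=\sum_{E_\alpha<0<E_\gamma}z_\alpha z_\gamma\frac{E_\alpha+E_\gamma}{E_\alpha-E_\gamma}.
$$

The modulus is at most $n_d(1-n_d)$, which proves Eq. (16).

In particular, $\tau(g)/g$ is nonincreasing. As $g\to0$, the impurity eigenvalue is $-g\Sigma+O(g^2)$, and level $j$ has impurity weight $g\omega_j/x_j^2+O(g^2)$. Hence $\tau/g\to T_-$ if $\Sigma<0$. The other case is symmetric. ∎

The Schur complement formula and the identity $\int_0^\infty E\,dy/(E^2+y^2)=\frac\pi2\,\mathrm{sgn}\,E$ give

$$
n_d=\frac12+\frac1\pi\int_0^\infty\mathrm{Im}\,R(y)\,dy,\quad R(y)=\sum_\alpha\frac{z_\alpha}{y+iE_\alpha}=\frac1{y+gF(y)},\quad F(y)=\sum_j\frac{\omega_j}{y+ix_j}.\tag{18}
$$

Small $y$ will be handled by Pleijel's argument, as in Ref. [6]. Since $|\arctan u-u/(1+u^2)|\le Cu^2/(1+u^2)$, every finite positive measure $\mu$ without an atom at zero obeys

$$
\left|\int\arctan(y/E)\,d\mu\right|\le Cy\left|\int\frac{d\mu}{y+iE}\right|.\tag{19}
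$$

For any set $J$ of levels and any $y\ge0$, we also have

$$
\Big|\sum_J\frac{\omega_j}{y+ix_j}\Big|\le\Big|\sum_J\frac{\omega_j}{x_j}\Big|+y\sum_J\frac{\omega_j}{x_j^2}.\tag{20}
$$

Lemma 1 and Eqs. (14) and (20) then yield

$$
\Big\|F(y)-\int\frac{\rho\,dx}{y+ix}\Big\|_2\le\frac C{\sqrt y}\quad(y\ge1),\qquad\mathbb E|F(y)|\le C\ln(2+1/y)\quad(y>0).\tag{21}
$$

## V. Crossover and bimodal charge distribution

### A. Crossover law

We prove Theorem 1(a). By Eq. (20) and Lemma 1(c), the levels with $|x_j|>t$ change $F$ by $O(t^{-1/2})$ in mean. This holds in the supremum norm on any fixed interval $[0,Y]$, uniformly in $N$. The sum over $|x_j|\le t$ converges in law by (II). Fatou's lemma transfers the tail bounds to the limiting process. Hence $F_\infty$ exists, and $F\to F_\infty$ in law in $C[0,Y]$.

The function $y+g_0F_\infty(y)$ has positive real part for $y>0$. It is almost surely nonzero at $y=0$, as one sees by conditioning on everything except one weight. The integral (18) over $[0,Y]$ therefore converges in law.

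Finally, $|\mathrm{Im}\,R|\le g|F|/y^2$. By Eq. (21), the remaining integral has mean absolute value at most $Cg/Y$, both before and after the limit. Letting $Y\to\infty$ completes the proof. ∎

### B. The $(-3/2)$ power law

We show that the two-level mechanism behind the surmise [1] dominates under the assumptions of Theorem 1(b). Put $u=(1-2n)/\sqrt{n(1-n)}$ and $\ell=u\sqrt g$. Then $\ell^2$ is of order $g/n$, so $\ell\to0$. The event of interest is

$$
\mathcal A=\{|\tau^{1/2}-\tau^{-1/2}|<u\},
$$

and the right side of Eq. (4) equals $2\kappa_\beta\ell/\pi$.

Call level $j$ *$k$-resonant* if $|x_j|\le k\ell\sqrt{\omega_j}$. By Lemma 1(b,c) and $\mathbb E\omega_j=1$, the mean number of such levels is asymptotic to $2k\kappa_\beta\ell/\pi$ for fixed $k$.

*A resonant level is needed.* On $\mathcal A$, Eq. (17) gives $T\ge n/g\ge c/\ell^2$. By Lemma 1(c), the levels that are not $k$-resonant contribute at most $C/(k\ell)$ to the mean of $T$. By Markov's inequality, $\mathcal A$ occurs without a $k$-resonant level with probability at most $C\ell/k$.

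*Resonant levels are isolated.* Call level $j$ *$K$-regular* if $K^{-1}\le\omega_j\le K$, all other levels are at distance at least $1/K$, and

$$
\Big|\sum_{i\ne j}\frac{\omega_i}{x_i-x_j}\Big|+\sum_{i\ne j}\frac{\omega_i}{(x_i-x_j)^2}\le K.
$$

Let $\varepsilon_K$ be the upper limit in $N$ of the mean number of irregular levels in $[-2,2]$. Then $\varepsilon_K\to0$ as $K\to\infty$. Indeed, (II) controls the levels in $[-4,4]$. For the others, we use $(x_i-x_j)^{-1}=x_i^{-1}+O(x_i^{-2})$ and Lemma 1(c). The number of levels in $[-2,2]$ is bounded in $L^2$ by Eq. (15).

Now separate the weights above a cutoff $K_0$ and apply Lemma 1(b,c). The mean number of irregular $k$-resonant levels is at most

$$
Ck\ell\,\big[K_0^{-1/2}+K_0^{1/2}(\varepsilon_K+o(1))\big].
$$

This is an arbitrarily small multiple of $\ell$ if first $K_0$ and then $K$ is taken large. For small $\ell$, a sample has at most one regular $k$-resonant level.

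*An isolated level decides the event.* Let $j$ be $K$-regular and $k$-resonant. For small $\ell$, the other levels contribute at most $4K$ to $T$ and, by Eq. (20), at most $4K(1+y)$ to $|F(y)|$.

Suppose that $g\to0$ with $\xi=x_j/\sqrt{g\omega_j}$ bounded. For each $y>0$,

$$
\sqrt{g\omega_j}\,R(\sqrt{g\omega_j}\,y)=\Big[y+\frac1{y+i\xi}+o(1)\Big]^{-1}.
$$

Along any subsequence on which $\xi$ converges, the rescaled impurity spectral measure thus converges weakly to that of $\left(\begin{smallmatrix}0&1\\1&\xi\end{smallmatrix}\right)$. The limit has no atom at zero. Solving the two-level problem gives, uniformly over such samples,

$$
\tau^{1/2}-\tau^{-1/2}=\xi+o(1).\tag{22}
$$

Fix $\delta\in(0,1)$. We claim that eventually $\mathcal A$ holds if $j$ is $(1-\delta)$-resonant, and fails if $j$ is not $(1+\delta)$-resonant. For $n_0>0$, this is Eq. (22).

For $n_0=0$ we have $u^2\sim1/n$. If $j$ is not $(1+\delta)$-resonant, then $gT\le(1+\delta)^{-2}u^{-2}+4Kg<n$, so $\mathcal A$ fails. If $j$ is $(1-\delta)$-resonant, apply Eq. (22) at the larger coupling $g'=\theta\ell^2$, with $\theta>0$ small and fixed. Equation (16) then gives

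$$
\max(\tau,1/\tau)\le\theta u^2\big[(1-\delta)^2/\theta+3\big]<u^2,
$$

so $\mathcal A$ holds.

Up to the errors bounded above, $\mathbb P(\mathcal A)$ therefore lies between the mean numbers of $(1-\delta)$-resonant and $(1+\delta)$-resonant levels. Divide by $\ell$ and let $N$, $K$, $K_0$, $k$ and $1/\delta$ tend to infinity in that order. This proves Eq. (4). ∎

## VI. Exact exponent of the charge distribution

### A. Tilted joint distributions

Consider functions $q(E)=E^2+2aE+r_\pm^2$ for $\pm E>0$, with moments

$$
(m_0,m_-,m_1)=\frac1\pi\int\big(1,\Theta(-E),E\big)\frac{dE}{q(E)}.
$$

Integrals over the whole line are taken symmetrically at infinity. Let $\bar q(E)=E^2+1$. For each $n\in(0,\frac12)$, Appendix B constructs a function $q_n$ of this form, with $\inf q_n>0$ and $r_->r_+$, such that

$$
(m_0,m_-,m_1)=(1,n,0),\qquad nr_-^2+(1-n)r_+^2-1=\frac1{2\pi}\int\ln\frac{q_n}{\bar q}\,dE=2\Phi(n).\tag{23}
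$$

Assume for now that $1\ll g\ll N$ and $\inf q>0$. For $N+1$ energies and unnormalized amplitudes $\zeta_\alpha>0$, define the probability law

$$
\mathbb Q_q\propto\prod_{\alpha<\gamma}|E_\alpha-E_\gamma|^\beta\prod_\alpha\zeta_\alpha^{\beta/2-1}\exp\left[-\frac{\beta E_\alpha^2}{4N}-\frac{\beta g}2\zeta_\alpha\,q(E_\alpha/g)\right].\tag{24}
$$

This is the joint law of Ref. [1] with its delta constraints replaced by real exponential weights. Write $\bar{\mathbb Q}=\mathbb Q_{\bar q}$, and set

$$
S=\sum_\alpha\zeta_\alpha,\quad z_\alpha=\frac{\zeta_\alpha}S,\quad\epsilon=\sum_\alpha z_\alpha E_\alpha,\quad Ng'=\sum_\alpha z_\alpha E_\alpha^2-\epsilon^2,\quad\hat n=\sum_{E_\alpha<0}z_\alpha.
$$

The Jacobi matrix with spectral data $(E,z)$ has first row $(\epsilon,\sqrt{Ng'},0,\dots)$. Regarding its lower block as a bath, we have $\hat n=n_d(g',\epsilon)$.

Without the factor containing $q$, fact (I) says that this bath has the law (13) and decouples from $(S,\epsilon,g')$. For $q=\bar q$, that factor depends only on $S[g+(\epsilon^2+Ng')/g]$. Consequently, **under $\bar{\mathbb Q}$ the bath has its original law and is independent of $(S,\epsilon,g')$.**

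**Lemma 3.** *For fixed $q$, with a deterministic error term,*

$$
\ln\frac{d\bar{\mathbb Q}}{d\mathbb Q_q}=\frac{\beta g}2\left\{S\Big[\frac{2a\epsilon}g+r_-^2\hat n+r_+^2(1-\hat n)-1\Big]-\frac1\pi\int\ln\frac q{\bar q}\,dE+o(1)\right\}.\tag{25}
$$

*Moreover, in $\mathbb Q_q$-probability,*

$$
(S,\ S\hat n,\ S\epsilon/g,\ Sg'/g)\to(m_0,m_-,m_1,1).\tag{26}
$$

*Proof.* Let $f$ be one of $\ln(q/\bar q)$, $\Theta(\pm E)/q$, $E/q$ and $E^2/q-1$. Each vanishes at infinity, has an integrable even part, and satisfies $|f'|\le C/(1+E^2)$ apart from a jump at zero. Hence $[f(\cdot/g)]\le C\ln g$. Since $\rho$ is even, dominated convergence gives $g^{-1}\int f(x/g)\rho\,dx\to\pi^{-1}\int f$.

The $E_\alpha$ interlace with the bath levels. By Eq. (15), the variable $Y_f=\sum_\alpha f(E_\alpha/g)-\int f(x/g)\rho\,dx$ satisfies

$$
\mathbb E_{\bar{\mathbb Q}}\,e^{tY_f}\le2e^{Ct^2\ln^2g}\qquad(t\in\mathbb R).\tag{27}
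$$

The Cauchy–Schwarz inequality gives the reciprocal lower bound. Integrating out the $\zeta_\alpha$ shows that the ratio of normalizations in Eq. (24) is

$$
\frac{Z_q}{Z_{\bar q}}=\mathbb E_{\bar{\mathbb Q}}\exp\Big[-\frac\beta2\sum_\alpha\ln\frac q{\bar q}(E_\alpha/g)\Big]=\exp\Big[-\frac{\beta g}{2\pi}\int\ln\frac q{\bar q}\,dE+o(g)\Big].
$$

This proves Eq. (25).

By the same bounds, the density of the energies under $\mathbb Q_q$, relative to $\bar{\mathbb Q}$, has $L^2$ norm at most $e^{C\ln^2g}$. Equation (27) also gives $\bar{\mathbb Q}(|Y_f|>\delta g)\le4e^{-c\delta^2g^2/\ln^2g}$. So $Y_f/g\to0$ under $\mathbb Q_q$ as well.

Given the energies, $\zeta_\alpha=w_\alpha/[g\,q(E_\alpha/g)]$ with independent Gamma variables $w_\alpha$. The conditional means of $S$, $S\hat n$, $S\epsilon/g$ and $\sum_\alpha\zeta_\alpha E_\alpha^2/(gN)$ therefore tend to $m_0$, $m_-$, $m_1$ and $1$. Since $(1+E^2)/q$ is bounded, the conditional variances are $O(1/g)$ in probability. Finally $\epsilon^2/(gN)\to0$, which gives Eq. (26). ∎

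### B. Fixed charge

We prove Eq. (8) for $n_0>0$. Fix $n$ and take $q=q_n$.

For the upper bound, let $W$ be the event that $|S-1|\le\delta$, $|g'/g-1|\le\delta$ and $0\le\epsilon\le\delta g$. Equation (26) and reflection symmetry give $\bar{\mathbb Q}(W)\to\frac12$. On $W\cap\{n_d(g,0)\le n\}$, Lemma 2 gives $\hat n\le n+C\delta$. Using independence, $r_->r_+$, and Eqs. (23) and (25), we obtain

$$
\mathbb P(n_d\le n)\,\bar{\mathbb Q}(W)\le\bar{\mathbb Q}\big(W\cap\{\hat n\le n+C\delta\}\big)\le e^{-\beta g[\Phi(n)-C'\delta-o(1)]}.
$$

For the lower bound, use $\tilde q=q_n+\delta E$. Its moments are within $O(\delta)$ of $(1,n,0)$, and

$$
m_1(\tilde q)=-\frac\delta\pi\int\frac{E^2}{q_n\tilde q}\,dE<0.
$$

Let $W'$ be the event that $\epsilon\le0$ and that $(S,\hat n,\epsilon/g,g'/g)$ is within $C\delta$ of $(1,n,0,1)$. By Eq. (26), $\mathbb Q_{\tilde q}(W')\to1$. On $W'$, Lemma 2 gives $n_d(g,0)\le n+C'\delta$. Hence

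$$
\mathbb P(n_d\le n+C'\delta)\ge\bar{\mathbb Q}(W')\ge e^{-\beta g[\Phi(n)+C''\delta+o(1)]}.
$$

Let $\delta\to0$. Monotonicity of the probability in $n$ and continuity of $\Phi$ give Eq. (8) along any sequence $n\to n_0>0$.

### C. Edges of the distribution

Now let $n\to0$ and $L=g/n$, with $1\ll L\ll N$. By Eq. (9), proved in Appendix B, we must show that $L^{-1}\ln\mathbb P(n_d\le n)\to-\beta\varphi_*$.

Fix $\theta\in(0,1)$. By Eq. (16), $n_d\le n$ implies $\tau(\theta L)\le\theta/(1-n)$. The case just proved, applied at coupling $\theta L$, yields

$$
\limsup L^{-1}\ln\mathbb P(n_d\le n)\le-\beta\theta\,\Phi\Big(\frac\theta{1+\theta}\Big).
$$

The right side tends to $-\beta\varphi_*$ as $\theta\to0$.

For the lower bound, Eq. (17) shows that $n_d\le n$ on the event $\mathcal B=\{\Sigma<0,\ LT_-<1\}$. Take $q=E^2+2aE+r^2\Theta(-E)$ with $0<a<r$, and put $f=E^2/q$ and $k=f-1-\ln f$. Appendix B gives a pair $(a,r)$ for which

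$$
m_1=0,\qquad m_-=1,\qquad\frac1{2\pi}\int k\,dE=\varphi_*.\tag{28}
$$

The Jacobian of $(m_1,m_-)$ with respect to $(2a,r^2)$ is $-1/\pi$ times the Gram matrix of $E/q$ and $\Theta(-E)/q$, so it is invertible. An arbitrarily small change of $(a,r)$ therefore gives $m_1<0$ and $m_-<1$. We make such a change.

Let $\tilde{\mathbb P}$ be the law obtained by replacing each $w_j$ with $w_jf(x_j/L)$, leaving the levels unchanged. Apply Eq. (15) to $f-1$, $E/q$ and $\Theta(-E)/q$ at scale $L$, and bound the conditional variances as in Lemma 3. This gives $(\bar w,\Sigma,LT_-)\to(1,m_1,m_-)$ under $\tilde{\mathbb P}$. Thus $\tilde{\mathbb P}(\mathcal B)\to1$.

The relative entropy of $\tilde{\mathbb P}$ with respect to $\mathbb P$ is

$$
\mathcal H=\frac\beta2\,\mathbb E\sum_jk(x_j/L)=\beta L\left[\frac1{2\pi}\int k\,dE+o(1)\right].
$$

Indeed, $k$ has a logarithmic singularity at zero and decays as $E^{-2}$. Levels in $[-1,1]$ contribute $O(\ln L)$ by Lemma 1(b). For the others, the error in Eq. (15) is $O(\ln^2L)$.

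The entropy inequality $\ln\mathbb P(\mathcal B)\ge-(\mathcal H+\ln2)/\tilde{\mathbb P}(\mathcal B)$ gives the lower bound once the change of $(a,r)$ is sent to zero. This proves Theorem 2. ∎

## VII. Large $N$ solution across the bound state threshold

### A. Gaussian fluctuations

We prove Theorem 3. Put $y=N\eta$ and $\lambda_j=x_j/N$, and regard $F$ as a function of $\eta$. Define

$$
t=\int\frac{d\mu_{\rm sc}(\lambda)}{\eta+i\lambda}=\frac{\sqrt{\eta^2+4}-\eta}2,\qquad D=\eta+v^2t.
$$

Then $R\,dy=d\eta/(\eta+v^2F)$. For $\eta\ge1/N$,

$$
\mathbb E\big[|F-t|^2\,1_\Omega\big]\le\frac{Ct^4}{N\min(\eta,1)}.\tag{29}
$$

For $\eta\le1$, this is Eq. (21). For $\eta>1$, we use $\sum_j\omega_j=N$ to subtract $1/\eta$ from $1/(\eta+i\lambda)$. The difference, cut off to $[-3,3]$, has supremum and variation $O(\eta^{-2})$, and Eqs. (14) and (15) apply.

*Linearization.* Let $m=\min(g,N)\to\infty$ and $\eta_0=m^{1/4}/N$. By Eq. (29) and a union bound, with probability tending to one $\Omega$ holds and $|F-t|\le t/2$ at all points $2^k\eta_0$, $k\ge0$. We work on this event. Since $\eta\,\mathrm{Re}\,F$ is increasing, we have $\mathrm{Re}\,F\ge t/4$, and so $|\eta+v^2F|\ge D/4$, for all $\eta\ge\eta_0$.

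By Eq. (19), the range $\eta<\eta_0$ contributes $O(m^{1/4}/g)$ to Eq. (18). For $\eta\ge\eta_0$ we write

$$
\frac1{\eta+v^2F}=\frac1D-\frac{v^2(F-t)}{D^2}+\frac{v^4(F-t)^2}{D^2(\eta+v^2F)}.
$$

The mean absolute contribution of the last term is at most

$$
\frac CN\int_{\eta_0}^\infty\frac{v^4t^4\,d\eta}{\min(\eta,1)\,D^3}\le\frac{C\ln g}g.
$$

To check this, use $D\ge c(\eta+v^2)$ when $v\le1$. When $v>1$, use $D\ge v^2t$ for $\eta\le v$, and $D\ge\eta$ for $\eta>v$.

By Eq. (21), extending the linear term down to $\eta=0$ costs $O(m^{1/4}/g)$ in mean. All these errors are $o(g^{-1/2})$. Hence, in probability,

$$
\sqrt g\,\big(n_d-\tfrac12\big)=\frac1{\sqrt N}\sum_j\omega_j\psi(\lambda_j)+o(1),\qquad\psi(\lambda)=\frac{v^3}\pi\int_0^\infty\frac\lambda{\lambda^2+\eta^2}\frac{d\eta}{D^2}.\tag{30}
$$

*Bounds on $\psi$.* The function $\psi$ is odd. For $v\le1$, $D$ is increasing. The substitution $\eta=\lambda u$ then shows that $\psi$ decreases on $(0,\infty)$. Also $|\psi(\lambda)|\le Cv/(v^2+|\lambda|)$.

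For $v>1$, we cut $\psi$ off to $[-3,3]$, which changes nothing on $\Omega$. The same substitution shows that the part $\eta\le1$ has variation $O(1/v)$. The part $\eta\ge1$ has derivative bounded by $Cv^3\int(\eta^2+v^2)^{-2}d\eta\le C'$.

In both cases,

$$
\sup|\psi|\le C\sqrt{N/m},\qquad[\psi(\cdot/N)]\le C\sqrt{N/m}\,\ln m,\qquad[\psi^2(\cdot/N)]\le C(N/m)\ln m.
$$

Equation (15) now gives, in probability,

$$
\frac1{\sqrt N}\sum_j\psi(\lambda_j)\to0,\qquad\frac1N\sum_j\psi(\lambda_j)^2-\int\psi^2d\mu_{\rm sc}\to0.
$$

Appendix C shows that $2\int\psi^2d\mu_{\rm sc}=s(v)^2$, and that $s$ is bounded above and below.

Conditionally on the levels, Lyapunov's theorem applies to $N^{-1/2}\sum_j(w_j-1)\psi(\lambda_j)$, because its coefficients are $O(m^{-1/2})$. Since $\mathrm{Var}\,w_j=2/\beta$ and $\bar w\to1$, Theorem 3 follows. ∎

### B. Large deviations with bound states

We deduce Theorem 4 from two known results, following the approach to spiked models in Ref. [8]. For a finite positive measure $\mu$, put

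$$
\mathcal K(\mu)=-\int\ln\frac{d\mu_{\rm ac}}{d\mu_{\rm sc}}\,d\mu_{\rm sc}.
$$

For a probability measure, let $\mathcal I(\mu)=\mathcal K(\mu)+\sum_i\mathcal F(|e_i|)$ if its support outside $[-2,2]$ is a bounded set of isolated points $e_i$. Otherwise let $\mathcal I(\mu)=\infty$.

First, the bath measure $N^{-1}\sum_j\omega_j\delta_{\lambda_j}$ obeys a large deviation principle in the weak topology, with speed $\beta N/2$ and rate $\mathcal I$ [7, Theorem 3.1]. Second, for the spectral measure of a bounded Jacobi matrix with diagonal entries $b_k$ and off-diagonal entries $a_k$, the Killip–Simon sum rule [13] reads

$$
\mathcal I=\sum_k\big(\tfrac12b_k^2+a_k^2-1-\ln a_k^2\big).
$$

Attaching the impurity is a weakly continuous map on measures, by Eq. (18). It prepends the coefficients $(0,v)$ to the Jacobi matrix. The impurity measure therefore has rate $\mathcal I(\mu)-(v^2-1-\ln v^2)$ on measures with mean $0$ and second moment $v^2$, and infinite rate elsewhere.

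*The Fermi step.* The event $\{n_d\le n\}$ lies between the open set $\{\mu(-\infty,0]<n\}$ and the closed set $\{\mu(-\infty,0)\le n\}$. The infima of the rate over these sets agree.

To see this, take $\mu$ of finite rate in the closed set, and move any atom at $0$ to $\delta>0$. Then multiply $\mu_{\rm ac}$ by $1+\chi$, where $\chi$ is a combination of $1$, $E$, $E^2$ and $\Theta(-E)$. Their Gram matrix is invertible, because $\mu_{\rm ac}$ has positive density almost everywhere on $[-2,2]$. We can thus choose $\chi=O(\delta)$ so as to restore the mass and both moments, and to lower the negative mass by $\delta$. The rate changes by $O(\delta)$.

*One bound state on each side suffices.* Let $\mathcal K_\ell$ be the infimum of $\mathcal K$ over probability measures on $[-\ell_-,\ell_+]$ with these two moments and with $\mu(-\infty,0)\le n$. We claim that the constrained infimum of $\mathcal I$ equals

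$$
\inf_{\ell_\pm\ge2}\big[\mathcal F(\ell_+)+\mathcal F(\ell_-)+\mathcal K_\ell\big].
$$

One inequality follows by taking $-\ell_-$ and $\ell_+$ to be the ends of the support. For the other, let $M_k=\int_{(2,\ell_+]}(E-2)^kd\mu$. If $M_0>0$, replace this part of $\mu$ by a mass $M_1^2/M_2\le M_0$ at $2+M_2/M_1\le\ell_+$, and put the remaining mass at $2$. The constraints and $\mathcal K$ are unchanged. The same construction applies on the left.

*Duality.* Split the origin into two points $0^-$ and $0^+$. This leaves $\mathcal K_\ell$ unchanged and makes all four constraint functions continuous on a compact set. The functional $\mathcal K$ is convex and weakly lower semicontinuous. By weak compactness, its constrained infimum is convex and lower semicontinuous in the four constraint values. The Fenchel–Moreau theorem gives

$$
\mathcal K_\ell=\sup_{p:\,p_3\ge0}\left\{\inf_{\mu\ge0}\Big[\mathcal K(\mu)+\int p\,d\mu\Big]-p_0-p_2v^2-p_3n\right\}.
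$$

If $p$ is negative somewhere, a large atom there makes the inner infimum $-\infty$. Otherwise, pointwise minimization gives $1+\int\ln p\,d\mu_{\rm sc}$, which is approached by $d\mu=\min(1/p,k)\,d\mu_{\rm sc}$ as $k\to\infty$. Collecting the constants gives Eq. (11). ∎

## VIII. Conclusion

For a level at the Fermi energy, the typical charge fluctuations at large $N$ are governed by $V/\sigma$. The distribution is bimodal for $V\ll\sigma$, follows Eq. (3) for $V\propto\sigma$, and is Gaussian for all $V\gg\sigma$. The appearance of bound states leaves no singularity in the Gaussian width. The two-level surmise has the correct weak coupling power law, but its exponent must be replaced by $\beta g\Phi$ when $1\ll g/n\ll N$.

Our theorems concern probabilities of intervals, and pointwise asymptotics of the density remain open. We have not reduced the crossover law (3) to a closed form, nor treated large deviations for $V\gg\sqrt N\sigma$. Detuned levels and non-Gaussian baths are natural next steps. Lemma 2 does not depend on the bath statistics, so it may also be useful for tight-binding models.

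## Appendix A: Derivation of the bath estimates

We prove Lemma 1.

(a) Let $X(x)=\int_0^x(\sum_j\delta_{x_j}-\rho)$. For $|x|\le2N$, apply Eq. (19) at $y=1$ to the counting measure and to $\rho$, centered first at $0$ and then at $x$. The Stieltjes transform of $\rho$ is bounded by one, so

$$
\left|X(x)-\frac1\pi\,\mathrm{Im}\int_i^{x+i}\Delta(z)\,dz\right|\le C\big(1+|\Delta(i)|+|\Delta(x+i)|\big).
$$

Deform the path into three sides of a rectangle reaching the height $\max(1,c|x|/2)$. Then (III) gives

$$
\|X(x)\|_p\le C\sqrt p\,\ln(2+|x|).
$$

This extends to $|x|>2N$, because the number of levels outside the band is $X(-2N)-X(2N)$. Integration by parts and Minkowski's inequality prove Eq. (15). Interlacing changes $X$ by at most two.

(b) We use a Wegner-type average over the center of mass. By Eq. (13), $\bar x=N^{-1}\sum_jx_j$ has a Gaussian density $\gamma$ of variance $2/\beta$. It is independent of the weights and of the positions $\tilde x_j=x_j-\bar x$. The mean density in question is therefore

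$$
\rho_\chi(x)=\mathbb E\sum_j\chi_j\,\gamma(x-\tilde x_j).
$$

For $|x|\le1$ and every real $a$,

$$
\gamma(x-a)+|\gamma'(x-a)|\le C\int_{-2}^2\gamma(x'-a)\,dx'.
$$

Hence $\rho_\chi+|\rho_\chi'|\le C\,\mathbb E\sum_{|x_j|\le2}\chi_j$ on $[-1,1]$.

For $\chi_j=1$, part (a) shows that these densities are uniformly bounded and Lipschitz. They converge weakly to $1/\pi$ by (II) and the $L^2$ bound on counts. They therefore converge uniformly.

(c) The first bound follows from (b) for $t\le1$ and from (a) for $t>1$. The second follows by dyadic summation. For the third, combine Eqs. (14) and (15) with the second bound, noting that the odd test function has zero integral against $\rho$. ∎

## Appendix B: Derivation of the function $\Phi$

### 1. Solution of the constraints

The function $\ln|c_-|-c_-h(c_-)$ increases strictly from $-\infty$ to $\infty$ as $|c_-|$ runs through $(0,1)$. The first equation in (6) thus defines $c_-$ as a continuous function of $c_+>0$, and the second defines $n(c_+)$.

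As $c_+\to0$, we have $c_-\sim-c_+$ and $n\to\frac12$. As $c_+\to\infty$, we have $c_+h(c_+)=\ln(2c_+)+o(1)$, so that $c_-\to c_*$ and $n\to0$.

Define $q_n$ by

$$
\pi a=c_+h(c_+)-c_-h(c_-)>0,\qquad r_\pm=a/|c_\pm|.
$$

It is bounded below by a positive constant, since $0<a<r_-$. The two half-line masses of $1/(\pi q_n)$ are

$$
\frac{h(c_+)}{\pi r_+}=1-n,\qquad\frac{h(c_-)}{\pi r_-}=n.
$$

Moreover, $\int(E+a)\,dE/q_n=\ln(r_-/r_+)=\pi a$ by Eq. (6). Hence $m_1=0$ and $r_->r_+$.

Suppose that two solutions $q,\tilde q$ have the same $n$. Their moments agree, so $\int(q-\tilde q)(1/\tilde q-1/q)\,dE=0$. The integrand is $(q-\tilde q)^2/q\tilde q$, which forces $q=\tilde q$. Thus $n(c_+)$ is injective, and is a homeomorphism from $(0,\infty)$ onto $(0,\frac12)$. This proves existence and uniqueness in Eq. (6), and continuity of $\Phi$.

### 2. Value of the exponent

Equation (7) says that $M:=nr_-^2+(1-n)r_+^2=1+2\Phi(n)$. Whenever $m_1=0$, integration by parts gives

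$$
\int\ln\frac q{E^2}\,dE=\int\frac{2aE+2r_\pm^2}q\,dE=2\int\frac{r_\pm^2}q\,dE.\tag{B1}
$$

This equals $2\pi M$ for $q_n$ and $2\pi$ for $\bar q$, which completes Eq. (23). Since $\int(\bar q/q_n-1)\,dE=\pi(1-M)$, we also get

$$
\Phi(n)=\frac1{2\pi}\int\Big(\frac{\bar q}{q_n}-1-\ln\frac{\bar q}{q_n}\Big)dE>0.\tag{B2}
$$

### 3. Limiting cases

The first limit in Eq. (9) follows from Eq. (7), because $c_-\to c_*$ and $h(c_+)\to0$.

For $c_+=c\to0$, the expansion $h(c)=\frac\pi2-c+O(c^2)$ gives, up to $O(c^2)$,

$$
\frac12-n=\frac{\pi c}4\Big(1-\frac4{\pi^2}\Big),\qquad a=c,\qquad r_\pm^2=1\mp\pi c.
$$

Equation (B2) then yields

$$
\Phi\sim\frac{c^2}{2\pi}\int_0^\infty\frac{(2E-\pi)^2}{(1+E^2)^2}\,dE=\frac{\pi^2c^2}8\Big(1-\frac4{\pi^2}\Big),
$$

which is the second limit.

For Eq. (28), take $r=h(c_*)/\pi$ and $a=|c_*|r$. Direct integration gives $m_-=1$ and $\pi m_1=c_*h(c_*)-\ln|2c_*|=0$. Then $\int(f-1)\,dE=-\pi r^2$, while $-\int\ln f\,dE=2\pi r^2$ by Eq. (B1). Hence $(2\pi)^{-1}\int k\,dE=r^2/2=\varphi_*$.

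## Appendix C: Derivation of the Gaussian width

We evaluate $s^2=2\int\psi^2d\mu_{\rm sc}$. Put $b=v^2-1$. The orthonormal polynomials of $\mu_{\rm sc}$ have generating function $\sum_kr^kU_k(\lambda)=(1-r\lambda+r^2)^{-1}$. With $\eta=1/t-t$, this gives

$$
\frac\lambda{\lambda^2+\eta^2}=\sum_{k\ge1}(-1)^{k-1}t^{2k}U_{2k-1}(\lambda),\qquad D=\frac{1+bt^2}t.
$$

By Parseval's identity,

$$
s^2=\frac{2v^6}{\pi^2}\sum_{k\ge1}C_k^2,\qquad C_k=\int_0^1\frac{t^{2k}(1+t^2)}{(1+bt^2)^2}\,dt.\tag{C1}
$$

We have $C_k=O(1/k)$, locally uniformly for $b\in\mathbb C\setminus(-\infty,-1]$. So $s^2$ is positive and analytic for $v>0$, and it suffices to evaluate it for $0<b<1$.

Work in $L^2((0,\pi),d\theta/\pi)$ with $t=e^{i\theta}$, and set

$$
u=\frac{t(1+t^2)}{(1+bt^2)^2},\qquad B=\frac{t^2+b}{1+bt^2}.
$$

Here $B$ is a Blaschke factor in $t^2$. The functions $t^{-2k}$ and $B^2t^{2k}$, $k\ge1$, are therefore orthonormal. Their orthogonal complement is

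$$
\mathcal V=\mathrm{span}\{1,t^2,t^4\}/(1+bt^2)^2.
$$

Deforming the half circle onto $[-1,1]$ gives $\langle u,t^{-2k}\rangle=2iC_k/\pi$. Since $\bar u=u/B^2$, the coefficient of $u$ along $B^2t^{2k}$ is the complex conjugate of this number. Hence

$$
\mathrm{dist}(u,\mathcal V)^2=\frac8{\pi^2}\sum_{k\ge1}C_k^2.
$$

This is also the squared distance from $2\cos\theta$ to the span of $1$, $\cos2\theta$ and $\sin2\theta$, with the weight $|1+bt^2|^{-4}$. By the symmetry $\theta\to\pi-\theta$, only $\sin2\theta$ contributes. Substituting $|x|=2\sin\theta$ gives

$$
s^2=\frac{v^2}2\Big(J_0-\frac{J_1^2}{J_2}\Big),\qquad J_k=\int\frac{v^4|x|^k\,d\mu_{\rm sc}(x)}{(v^4-bx^2)^2}.\tag{C2}
$$

This is the combination produced by the saddle point of Ref. [1].

The generating function gives

$$
\frac{v^2}{v^4-bx^2}=\sum_{k\ge0}b^kU_{2k},\qquad\frac{v^2x}{v^4-bx^2}=(1+b)\sum_{k\ge0}b^kU_{2k+1}.
$$

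Hence $J_0=1/(1-b^2)$ and $J_2=(1+b)/(1-b)$. The substitution $r=\sqrt{4-x^2}$ gives

$$
J_1=\frac{v^4}\pi\int_0^2\frac{r^2\,dr}{[(1-b)^2+br^2]^2}=\frac{A(v)}{1-b}.
$$

Inserting these values in Eq. (C2) proves Eq. (10) for $1<v<\sqrt2$, and analyticity extends it to all $v>0$.

Finally, $A\to2/\pi$ as $v\to0$, and $A\sim v/2$ as $v\to\infty$. At $b=1$ we have $A=1$ and $dA/db=2/\pi-1/2$. These give the three limits in Theorem 3. Together with positivity and continuity, they show that $s$ is bounded above and below on $(0,\infty)$.

## References

[1] M. Debertolis and S. Florens, *Random matrix theory of charge distribution in disordered quantum impurity models*, arXiv:2507.22586.

[2] I. L. Aleiner and K. A. Matveev, Phys. Rev. Lett. **80**, 814 (1998).

[3] E. Bogomolny, Phys. Rev. Lett. **118**, 022501 (2017).

[4] D. E. Liu, S. Burdin, H. U. Baranger, and D. Ullmo, *Mesoscopic Anderson box: connecting weak to strong coupling*, arXiv:1202.0626.

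[5] H. Kohler, T. Guhr, and S. Åberg, *Exact coupling coefficient distribution in the doorway mechanism*, arXiv:1001.1420; H. Kohler, H.-J. Sommers, and S. Åberg, *Survival probability of a doorway state in regular and chaotic environments*, arXiv:0912.3174.

[6] L. Erdős and D. Schröder, *Fluctuations of functions of Wigner matrices*, arXiv:1610.07084.

[7] F. Gamboa, J. Nagel, and A. Rouault, *Sum rules via large deviations*, J. Funct. Anal. **270**, 509 (2016), arXiv:1407.1384.

[8] N. Noiry and A. Rouault, *Large deviations for spectral measures of some spiked matrices*, arXiv:2009.12541.

[9] J. Najnudel and B. Virág, *The bead process for beta ensembles*, arXiv:1904.00848.

[10] I. Dumitriu and A. Edelman, *Matrix models for beta ensembles*, J. Math. Phys. **43**, 5830 (2002).

[11] B. Valkó and B. Virág, *Continuum limits of random matrices and the Brownian carousel*, Invent. Math. **177**, 463 (2009).

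[12] P. Bourgade, K. Mody, and M. Pain, *Optimal local law and central limit theorem for β-ensembles*, Commun. Math. Phys. **390**, 1017 (2022), arXiv:2103.06841.

[13] R. Killip and B. Simon, *Sum rules for Jacobi matrices and their applications to spectral theory*, Ann. of Math. **158**, 253 (2003).
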